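# Robust Stochastic Controlled Averaging: Optimal Federated Learning under Heavy-Tailed Noise at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The controlled averaging methods SCAFFOLD and ISCA tolerate arbitrary data heterogeneity and partial participation. Their guarantees hold in expectation and require gradient noise of finite variance. We assume only a finite $p$-th noise moment, $1<p\le2$, and require success with probability $1-\delta$ within a fixed number of rounds. When at most half of the clients are active, we determine the minimax round complexity up to a constant depending only on $p$. The factor $\ln(1/\delta)$ does not multiply the leading terms. However, the complexity contains a further term in which heterogeneity and rare outliers interact. This term is necessary even under finite variance, and on a single machine it separates finite-variance noise from sub-Gaussian noise. Our algorithm needs no exact initial gradients. In the setting of ISCA, it also lowers the participation factor from $(N/S)^{2/3}$ to $1+\sqrt N/S$.

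## 1 Introduction

In distributed and federated learning, a server trains a model with $N$ clients whose data may differ arbitrarily. Only $S$ random clients are active in a round, and each evaluates about $K$ stochastic gradients. SCAFFOLD (Karimireddy et al., 2020) handles this setting with control variables. The main theorem of *Improved Stochastic Controlled Averaging for Distributed and Federated Learning* states that its variant ISCA satisfies

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\lesssim\sqrt{\frac{LR\sigma^2}{SKT}}+\frac{LR}{T}\Big(\frac NS\Big)^{2/3}.\tag{1}
$$

Here $L$ is the smoothness constant, $R$ measures the initial gap, and $\sigma^2$ bounds the noise variance.

Bound (1) is vacuous when the variance is infinite. For an individual run, Markov's inequality gives only a polynomial dependence on the failure probability. The method also starts from the exact gradient of every client. Directly clipping gradients does not resolve these issues, because under arbitrary heterogeneity a very large local gradient may be correct. We therefore ask:

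*How many rounds are needed to succeed with probability $1-\delta$ when the data are arbitrarily heterogeneous and the noise is heavy-tailed?*

### 1.1 Main results and contributions

Let $\epsilon$ be the target gradient norm, and let $\sigma^p$ bound the $p$-th noise moment. Put

$$
q=\frac p{p-1},\quad A=\frac{LR}{\epsilon^2},\quad n=\Big(\frac\sigma\epsilon\Big)^q,\quad u=\ln\frac1\delta,\quad \Lambda=\ln\Big(e+\frac{\sqrt{NLR}}\sigma\Big),
$$

$$
\boxed{\ \mathcal T=A\Big(1+\frac{\sqrt N}S\Big)+\frac{(A+u)\,n}{SK}+\frac{N(u+\ln N)}S+\frac{u\sqrt{NA}}{SK\Lambda}.\ }\tag{2}
$$

- We develop **Ro**bust **S**tochastic **C**ontrolled **A**veraging (ROSCA). Within $O(\mathcal T)$ rounds, including initialization, the average gradient norm of its iterates is at most $\epsilon$ with probability $1-\delta$ (Theorem 1).
- A selection step returns a single point (Theorem 2). This yields a bound in the criterion of (1) that is sharper for $p=2$ and extends to infinite variance (Corollary 1).
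- For $S\le N/2$, every randomized algorithm needs $\Omega(\mathcal T)$ rounds, even with arbitrary local updates (Theorem 3). Thus every term of (2) is necessary, including its logarithms.

**Table 1.** Round complexities under arbitrary heterogeneity. The first two rows exclude the cost of initializing the control variables.

| Method | Noise moment | Guarantee | Rounds |
|---|---|---|---|
| SCAFFOLD, ISCA | $p=2$ | expectation | $A(N/S)^{2/3}+\frac{An}{SK}$ |
| SCAFFOLD-M (Cheng et al., 2024) | $p=2$ | expectation | $A(1+\frac{N^{2/3}}S)+\frac{An}{SK}$ |
| Corollary 1 | $1<p\le2$ | expectation | $A(1+\frac{\sqrt N}S)+\frac{An}{SK}+\frac NS\ln^2(eN)$ |
| Theorems 1 and 3 | $1<p\le2$ | probability $1-\delta$ | $\Theta(\mathcal T)$ |

### 1.2 Related work

The best rate we know under the assumptions of ISCA is that of SCAFFOLD-M (Cheng et al., 2024, arXiv:2306.16504). That paper obtains the factor $1+\sqrt N/S$ when every sample loss is smooth. For noiseless finite sums, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) attain the factor $\sqrt N$. Peng, Tang and Jia (2026, arXiv:2609.00045) prove that it is optimal under individual smoothness and leave noisy oracles open.

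On one machine, the complexity $An$ is known to be necessary (Arjevani et al., 2023, for $p=2$; Zhang et al., 2020, for $p<2$ and zero-respecting methods). In the high-probability bounds of Cutkosky and Mehta (2021), Nguyen et al. (2023), and Hübler, Fatkhullin and He (2025), a power of $u$ multiplies this term. Liu et al. (2023) obtain the additive form $A+(A+u)n$ for sub-Gaussian noise.

In federated learning, Yang, Qiu and Liu (2022) treat heavy tails under a moment bound on the gradients themselves. Zhao and Liu (2026, arXiv:2606.22466) give nonconvex guarantees in expectation under partial participation. We know of no earlier matching bounds for all $\delta$, or of an earlier lower bound containing the last term of (2).

Several of our tools are borrowed:

- Clipped updates of control variables appear in Clip21 (Khirirat et al., 2023) and in Gorbunov et al. (2024).
- Nested and tree-structured gradient differences appear in Zhou, Xu and Gu (2018) and Arora et al. (2023).
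- Our robust center is that of Nemirovski and Yudin (1983) and Hsu and Sabato (2016).
- The selection step follows successive halving (Karnin et al., 2013) and the amplification method of Grossman and Moshkovitz (2016).
- The lower bounds adapt hidden bumps (Chewi, Bubeck and Salim, 2023), randomly rotated chains (Carmon et al., 2020; Arjevani et al., 2023), and the splitting of a hidden direction among components (Peng et al., 2026).

## 2 Problem setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$. The starting point satisfies $f(x^0)-\inf f\le R$.

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Gradient noise). *For some $p\in(1,2]$ and $\sigma>0$, and for all $i$ and $x$,*

$$
\mathbb E\nabla F_i(x;\xi_i)=\nabla f_i(x),\qquad \mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^p\le\sigma^p.
$$

For $p=2$, these are the assumptions of ISCA.

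**Algorithms.** Each round activates an independent, uniformly random set of $S$ clients. As in ISCA, an active client makes at most $K+1$ queries, where $K\ge1$. A query returns a stochastic gradient computed with a fresh sample. Query points may depend on shared randomness, on all earlier rounds, and on the client's own answers in the current round.

After at most $T$ rounds, the algorithm returns a finite list of points. It is **$(\epsilon,\delta)$-accurate** if, on every admissible problem, the average of $\|\nabla f\|$ over this list is at most $\epsilon$ with probability at least $1-\delta$.

**Notation.** The constants $c,C$, and those hidden in $\lesssim$, $O$ and $\Omega$, depend only on $p$. We write $\operatorname{clip}_\tau$ for projection onto the ball of radius $\tau$ about zero, and set $0/\|0\|=0$.

## 3 ROSCA: Robust stochastic controlled averaging

### 3.1 Review of ISCA

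ISCA corrects each local gradient by the difference between a global and a local control variable. At the end of a visit, it overwrites the local variable with one stochastic gradient. An outlier therefore enters the global variable at its full size divided by $N$. It stays there until the same client returns, about $N/S$ rounds later.

### 3.2 Development of ROSCA

Smoothness limits how quickly a local gradient can change, however large that gradient is. ROSCA limits the speed of the model and imposes a corresponding limit on each control variable. A large error in a control variable then requires many outliers at the same client.

**Parameters.** Set

$$
B=N+\frac nK,\qquad \tau=\epsilon B,\qquad b=\Big\lceil\frac BN\Big\rceil,\qquad k=12bK,
$$

$$
E=\Big\lceil u+\frac1B\Big(A\sqrt N+\frac{An}K+\frac{u\sqrt{NA}}{K\Lambda}\Big)\Big\rceil,\qquad D=\frac{A\epsilon}E.
$$

There are $E$ epochs of $H=2^J$ steps, where $J\ge0$ is the least integer with $E2^J\ge A$. Let $M=EH$ and $\eta=R/(\epsilon M)$. For $0\le j<J$, let

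$$
w_j=2^{-j/(2q)}+2^{-(J-j)/4},\qquad m_j=4^j2^{(J-j)/2}+2^{j/2}n/K.
$$

**Basic operations.**

- The vector $\bar g_i(x)$ is an average of $\lceil K/2\rceil$ fresh stochastic gradients of client $i$ at $x$.
- The *center* of a finite list is a member that minimizes the radius of a ball about it containing more than half of the list.
- The routine $\operatorname{Avg}(X_i;m,\theta)$ runs $\lceil m/S\rceil$ rounds. Each active client sends $\operatorname{clip}_\theta(X_i)$ for a fresh copy of $X_i$. The routine returns the average of all messages.

**Control variables.** Let $z^s=x^{sH}$. *Job $s$* of client $i$ draws $2k$ stochastic gradients $g_1,\dots,g_{2k}$ at $z^s$. With $\tilde g$ the center of the first $k$, it sets

$$
g_i^s=\tilde g+\frac1k\sum_{l=k+1}^{2k}\operatorname{clip}_{K\tau}(g_l-\tilde g),\qquad
c_i^s=c_i^{s-1}+\operatorname{clip}_{3D}(g_i^s-c_i^{s-1}).\tag{3}
$$

The client then reports the increment of its control variable.

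Clients process their jobs in order, drawing $K$ gradients in each *refresh round* in which they are active. A job thus takes $24b$ visits. The *backlog* $\beta_i$ is the number of outstanding visits divided by $24b$. The server tolerates small backlogs, which avoids waiting for every client.

**Algorithm 1: ROSCA**

1. For $\lceil2N(u+\ln N)/S\rceil$ rounds, each active client draws $\bar g_i(x^0)$ and reports the center of its draws so far. Let $c_i^0$ be its last report, or zero if there is none.
2. For $t=0,\dots,M-1$:
   - **If $t=sH$:** when $s\ge1$, give job $s$ to every client and run refresh rounds until $\sum_i(e^{\beta_i}-1)\le N$. With $\hat c_i$ the latest completed control variable, set
   $$v^t=\frac1N\sum_i\hat c_i+\operatorname{Avg}\big(\bar g_i(x^t)-\hat c_i;\ B,\ \tau\big).$$
   - **Otherwise:** let $2^j$ be the largest power of two dividing $t$, and set
   $$v^t=v^{t-2^j}+\operatorname{Avg}\big(\bar g_i(x^t)-\bar g_i(x^{t-2^j});\ m_j,\ m_jw_j\epsilon\big).$$
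   - Set $x^{t+1}=x^t-\eta v^t/\|v^t\|$.
3. Return $(x^0,\dots,x^{M-1})$. If the round budget runs out earlier, return $(x^0)$.

### 3.3 Convergence of ROSCA

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\epsilon^2\le LR$ and $0<\delta\le1/e$. Run Algorithm 1 with $(\epsilon/C,\delta/4)$ in place of $(\epsilon,\delta)$. With a deterministic budget of $O(\mathcal T)$ rounds, it satisfies*

$$
\frac1M\sum_{t<M}\|\nabla f(x^t)\|\le\epsilon
$$

*with probability at least $1-\delta$.*

The proof is in Appendix B.

**Asymptotic complexities of ROSCA.** Let $p=2$ and $T\ge C\frac NS\ln\frac N\delta$. With probability $1-\delta$, the square of the average gradient norm is at most a constant times

$$
\sqrt{\frac{LR\sigma^2}{SKT}}+\frac{LR}T\Big(1+\frac{\sqrt N}S\Big)+\frac{\sigma^2u}{SKT}+\frac{NLR\,u^2}{(SKT\Lambda)^2}.
$$

The leading term is independent of the confidence level, although the noise has only two moments.

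## 4 Returning a single point

### 4.1 Algorithm description

For $a>0$ and $v\ge1$, put $B_a=N+(\sigma/a)^q/K$. The routine $\operatorname{Test}(x;a,v)$ first runs Line 1 of Algorithm 1 with $(x,v)$ in place of $(x^0,u)$, obtaining centers $c_i$. It returns the norm of

$$
\frac1N\sum_ic_i+\operatorname{Avg}\big(\bar g_i(x)-c_i;\ vB_a,\ aB_a\big).
$$

**Algorithm 2: ROSCA with selection**

1. Run Algorithm 1. Draw $P$ points independently and uniformly from its list, where $P=2^h$ is the least power of two with $P\ge32u$.
2. While $P'>1$ points remain, apply $\operatorname{Test}(\cdot;\epsilon/h,32P/P')$ to each. Keep the half with the smallest results.
3. Return the remaining point $\hat x$.

### 4.2 Convergence analysis

**Theorem 2.** *Under the conditions of Theorem 1, Algorithm 2, with its inputs reduced by constant factors, satisfies $\mathbb P(\|\nabla f(\hat x)\|>\epsilon)\le\delta$. Its number of rounds is*

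$$
O\Big(\mathcal T+\frac{uN\ln(eNu)}S+\frac{un\ln^{q+1}(eu)}{SK}\Big).
$$

**Corollary 1.** *Under Assumptions 1 and 2, any budget $T\ge C\frac NS\ln^2(eN)$ suffices to obtain*

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\Big(\frac{LR\sigma^q}{SKT}\Big)^{2/(q+2)}+\frac{LR}T\Big(1+\frac{\sqrt N}S\Big).
$$

Both proofs are in Appendix C. For $p=2$, the corollary sharpens (1) and the rate of SCAFFOLD-M. The condition on $T$ takes the place of their initialization on all clients.

## 5 Optimality

**Theorem 3.** *Let $S\le N/2$, $0<\epsilon^2\le cLR$ and $0<\delta\le1/8$. An algorithm that is $(\epsilon,\delta)$-accurate in every dimension needs $T\gtrsim\mathcal T$ rounds.*

The proof is in Appendix D. The last term of (2) arises already in one dimension. The objective slopes gently downward except on short, steep rises that belong to a single client. Rare noise values can conceal a rise, so the algorithm must examine every possible client and location repeatedly.

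**A single machine.** The noise-dependent parts of the proof do not use $S\le N/2$. For $N=S=K=1$ and $\sigma\ge8\epsilon$, they combine with Theorem 1 to give the minimax complexity

$$
\Theta\big((A+u)n+u\sqrt A/\Lambda\big).
$$

Take $p=2$, $\sigma=8\epsilon$ and $u=A$. The complexity is then $\Theta(A^{3/2}/\ln A)$, whereas $O(A)$ queries suffice under sub-Gaussian noise (Liu et al., 2023). Hence no method can recover the sub-Gaussian guarantee at all confidence levels from a variance bound alone.

## 6 Conclusion

We have characterized the round complexity of smooth nonconvex federated learning under heavy-tailed noise at every confidence level. The characterization concerns a fixed budget, gradient queries, and the average gradient norm. For a single output point, the additional logarithms in Theorem 2 remain a gap. ROSCA requires the problem parameters, and we have not evaluated it empirically.

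## A Preliminaries for convergence analysis

### A.1 Notation

Let $\phi_\theta(r)=\min\{r^2/\theta,r\}$. This function is nondecreasing in $r$ and nonincreasing in $\theta$. We use the following properties:

$$
\phi_\theta(2r)\le4\phi_\theta(r),\qquad \phi_\theta(r+r')\le4\phi_\theta(r)+4\phi_\theta(r'),\qquad \phi_\theta(r)\le r^p\theta^{1-p},
$$

$$
\|X-\operatorname{clip}_\theta X\|\le\phi_\theta(\|X\|),\qquad \|\operatorname{clip}_\theta X\|^2\le\theta\phi_\theta(\|X\|).
$$

### A.2 Preliminary results

For independent centered vectors in Euclidean space, the von Bahr–Esseen inequality states that $\mathbb E\|\sum X_l\|^p\le2\sum\mathbb E\|X_l\|^p$ (see Hübler et al., 2025, for the vector form). Since $\sigma^p=\epsilon^pn^{p-1}$, it gives

$$
\mathbb E\|\bar g_i(x)-\nabla f_i(x)\|^p\le(2\epsilon)^p(n/K)^{p-1}.\tag{4}
$$

Suppose that $Y_t$ is adapted, $y_t$ is predictable, and $\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{\lambda y_t}$. Markov's inequality for the exponential supermartingale gives

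$$
\mathbb P\Big(\sum_tY_t>\sum_ty_t+u/\lambda\Big)\le e^{-u}.\tag{5}
$$

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent with $\mathbb E\|X_l-\mu\|\le s$. For $z\ge12s$, their center is farther than $z$ from $\mu$ with probability at most $(12s/z)^{m/2}$.*

*Proof.* Suppose more than half of the points lie within $z/3$ of $\mu$. The minimizing ball then has radius at most $2z/3$ and contains one of these points. Its center is therefore within $z$ of $\mu$. The opposite event has probability at most $2^m(3s/z)^{m/2}$. ∎

The next proof uses the hyperbolic cosine argument of Pinelis (1994).

**Lemma 2.** *Let $a\ge\theta/m$. Consider either of the following estimators.*

1. *The average of $m$ independent copies of $\operatorname{clip}_\theta X$, as an estimator of $\mathbb EX$. Put $\Phi=\mathbb E\phi_\theta(\|X\|)$.*
2. *The output of $\operatorname{Avg}(X_i;m,\theta)$, as an estimator of $\frac1N\sum_i\mathbb EX_i$. Put $\Phi=\frac1N\sum_i\mathbb E\phi_\theta(\|X_i\|)$.*

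*Its error $\zeta$ satisfies*

$$
\mathbb Ee^{\lambda\|\zeta\|}\le e^{4\lambda(a+\Phi)}\qquad\text{for }0<\lambda\le1/(4a),\tag{6}
$$

$$
\mathbb Ee^{\lambda\phi_a(\|\zeta\|)}\le e^{40\lambda\Phi}\qquad\text{for }0<\lambda\le1/(40a).\tag{7}
$$

*Proof.* We first show that

$$
\mathbb E\cosh\big(\|\zeta\|/(4a)\big)\le e^{\Phi/a}.\tag{8}
$$

The Hessian of $x\mapsto\cosh\|x\|$ has norm at most $\cosh\|x\|$, and $\cosh(s+t)\le e^t\cosh s$ for $s,t\ge0$. For a centered vector $Z$ with $\|Z\|\le1$, Taylor's formula therefore gives

$$
\mathbb E\cosh\|x+Z\|\le(1+\mathbb E\|Z\|^2)\cosh\|x\|.
$$

Take independent $X_1,\dots,X_{m'}$ with $m'\ge m$, and weights $\omega_l\in[0,2]$. Consider

$$
\zeta=\frac1{m'}\sum_l\omega_l(\operatorname{clip}_\theta X_l-\mathbb EX_l),\qquad \Phi=\frac1{m'}\sum_l\omega_l\mathbb E\phi_\theta(\|X_l\|).
$$

The bias has norm at most $\Phi$. The centered summands have norm at most $4a$ and total second moment at most $2a\Phi$. Iterating the Taylor bound shows that the left side of (8) is at most $e^{\Phi/(8a)+\Phi/(4a)}$. This covers case 1.

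For case 2, generate each active set as follows. Choose a uniform ordered partition of the clients into $S$ groups of prescribed sizes $N_l\in\{\lfloor N/S\rfloor,\lceil N/S\rceil\}$. Then choose one uniform member of each group, and give it weight $SN_l/N\le2$.

Given the partitions, the messages are independent, and the weighted estimator has the stated target and the stated $\Phi$. It thus satisfies (8). Its conditional expectation, given the unordered active sets and the clients' messages, is the unweighted estimator. Jensen's inequality proves (8) in case 2.

Finally, $e^s\le2\cosh s$ and $\ln\cosh(r/(4a))\ge\phi_a(r)/(40a)$. These give (6) and (7) at the largest permitted $\lambda$. Jensen's inequality gives them for smaller $\lambda$. ∎

## B Convergence analysis for Algorithm 1

We analyze the run with inputs $(\epsilon,\delta)$ and no round limit. In the analysis, all samples of job $s$ are drawn as soon as $z^s$ is determined. This preserves the law of the run and defines $c_i^s$ even for unfinished jobs. Put

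$$
r_i^s=\|c_i^s-\nabla f_i(z^s)\|,\qquad y_i^s=\|g_i^s-\nabla f_i(z^s)\|,
$$

$$
\rho_0=96\epsilon\sqrt B,\qquad G=96\tau+\sqrt{NLR},\qquad \psi=\min\{\phi_\tau,G\}.
$$

The parameter choices imply

$$
L\eta\le\epsilon,\qquad L\eta H=D,\qquad \frac AE\le\frac B{\sqrt N+n/K}\le\sqrt N.\tag{9}
$$

In particular, $D^2\le\epsilon\tau$ and $\|\nabla f_i(z^s)-\nabla f_i(z^{s-1})\|\le D$.

**Lemma 3.** *With probability at least $1-e^{-u}$, we have $r_i^0\le\rho_0$ for every $i$.*

*Proof.* By (4), each draw has mean error at most $2\epsilon(n/K)^{1/q}\le2\epsilon\sqrt B$. Given that a client makes $m$ draws, Lemma 1 bounds its failure probability by $2^{-m}$. After $t$ rounds,

$$
\mathbb E2^{-m}=\big(1-S/(2N)\big)^t.
$$

The choice of $t$ in Line 1 makes this at most $e^{-u}/N$. A union bound completes the proof. ∎

**Lemma 4.** *Let $\lambda=c\min\{1/(N\epsilon),\,k\Lambda/G\}$, with $c$ sufficiently small. Conditionally on the past, every job satisfies $\mathbb Ee^{\lambda\psi(y_i^s)}\le e^{C\lambda\epsilon}$.*

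*Proof.* Write $\theta=K\tau=\epsilon(NK+n)$. Then

$$
\sigma^p\theta^{1-p}\le\epsilon,\qquad \sigma^2\le\epsilon\theta\le\theta^2,\qquad \theta/k\le N\epsilon\le\tau.
$$

Let $\rho$ be the error of the center $\tilde g$ in (3). Given $\tilde g$, apply (7) with $a=N\epsilon$ and $\Phi\le4\epsilon+4\phi_\theta(\rho)$. Since $\psi\le\phi_a$ and $\psi\le G$,

$$
\mathbb E[e^{\lambda\psi(y_i^s)}\mid\tilde g]\le e^{160\lambda\epsilon}e^{h(\rho)},\qquad h(z):=160\lambda\min\{\phi_\theta(z),G\}.
$$

We claim that

$$
160\lambda\min\{z,G\}\le\frac k4\ln\frac z{12\sigma}\qquad\text{for }z\ge24\sigma.\tag{10}
$$

At $z=24\sigma$, this follows from $\lambda\sigma\le\lambda\theta\le ck$. For $z\ge\max\{24\sigma,G\}$, it follows from $\lambda G\le ck\Lambda$ and $\Lambda\lesssim\ln(z/(12\sigma))$. Concavity of the logarithm covers the interval between these ranges.

For $z\le24\sigma$, we have $h(z)\lesssim\lambda\sigma^2/\theta\le c$. Also, $h'(z)\le320\lambda z/\theta$ almost everywhere. Lemma 1, (10) and $k\ge12$ now give

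$$
\begin{aligned}
\mathbb Ee^{h(\rho)}-1&=\int_0^\infty h'(z)e^{h(z)}\mathbb P(\rho>z)\,dz\\
&\lesssim\frac\lambda\theta\Big(\sigma^2+\int_{24\sigma}^\infty z\Big(\frac{12\sigma}z\Big)^3dz\Big)\lesssim\lambda\epsilon.\qquad∎
\end{aligned}
$$

The next lemma is deterministic. It shows that the speed limit lets the truncated errors $\psi(y_i^s)$ control the untruncated errors of the control variables.

**Lemma 5.** *Suppose $r_i^0\le\rho_0$, and put $\Psi_i=\sum_{s=0}^{E-1}\psi(r_i^s)$. Then*

$$
\Psi_i\le96^2E\epsilon+20\sum_{s=1}^{E-1}\psi(y_i^s),\qquad
\sum_{s=0}^{E-1}\phi_\tau(r_i^s)\le\Psi_i+\frac{4D\Psi_i^2}{G^2}.
$$

*Proof.* Drop the index $i$, and write $\mu^s=\nabla f_i(z^s)$. We always have $r^s\le r^{s-1}+4D$.

Suppose $r^s>0$ and $y^s\le r^s/2$. Then $c^s\ne g^s$, so the second clipping in (3) is active. Hence $c^{s-1}=c^s+3Dw$, where $w$ is the unit vector along $c^s-g^s$. The angle between $w$ and $c^s-\mu^s$ is at most $30^\circ$. It follows that $\|c^{s-1}-\mu^s\|\ge r^s+2D$, and so

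$$
r^s\le r^{s-1}-D.
$$

Fix $z\ge\rho_0$. The sequence $(r^s-z)_+$ starts at zero and is nonnegative. Its increment at time $s$ is at most:

- zero, if $r^s\le z$;
- $-D$, if $r^s>z$ and $2y^s\le z$;
- $4D$, otherwise.

Summing the increments gives

$$
\#\{s:r^s>z\}\le5\,\#\{s:2y^s>z\}.
$$

Integrate this against $d\psi(z)$ over $z\ge\rho_0$. Since $\psi(\rho_0)\le96^2\epsilon$ and $\psi(2y)\le4\psi(y)$, the first claim follows.

Let $m=\#\{s:r^s>G\}$, so that $m\le\Psi_i/G$. Because $r^0\le G$, every $r^s$ is at most $G+4Dm$. Moreover, $\phi_\tau(r)-\psi(r)=(r-G)_+$. These differences sum to at most $4Dm^2$, which proves the second claim. ∎

**Lemma 6** (Gradient tracking). *With probability at least $1-3e^{-u}$,*

$$
\sum_{t<M}\|v^t-\nabla f(x^t)\|\lesssim M\epsilon.
$$

*Proof.* **Control variables.** Since $k\ge BK/N$, the parameter of Lemma 4 satisfies

$$
\frac u\lambda\lesssim N\epsilon\Big(u+\frac{u\sqrt{NA}}{BK\Lambda}\Big)\le NE\epsilon.
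$$

By (5), $\sum_{i,s}\psi(y_i^s)\lesssim NE\epsilon$ with probability at least $1-e^{-u}$. Intersect this event with that of Lemma 3. Lemma 5 gives $\Psi:=\sum_i\Psi_i\lesssim NE\epsilon$, and thus $D\Psi/G^2\lesssim NA\epsilon^2/G^2\le1$. Using $\sum_i\Psi_i^2\le\Psi^2$, we obtain

$$
\frac1N\sum_{i,s}\phi_\tau(r_i^s)\lesssim E\epsilon.\tag{11}
$$

**Individual calls.** Let $\zeta^t$ be the error of the call to Avg at step $t$. Let $\Phi_t$ be its parameter in Lemma 2, conditionally on the past.

For $t=sH$, take $a_t=\epsilon$. We have $\|\hat c_i-c_i^s\|\le3D\lceil\beta_i\rceil$. The stopping rule gives

$$
\frac1N\sum_i\lceil\beta_i\rceil^2\le\frac2N\sum_ie^{\beta_i}\le4.
$$

Together with (4) and $D^2\le\epsilon\tau$, this yields

$$
\Phi_{sH}\lesssim\epsilon+\frac1N\sum_i\phi_\tau(r_i^s).
$$

For a step that uses level $j<J$, take $a_t=w_j\epsilon\le2\epsilon$. Each exact gradient difference has norm at most $2^j\epsilon$. We also have $4^j/m_j\le w_j^2$ and $n/(Km_j)\le w_j^q$. Since $(q-1)(p-1)=1$, (4) gives

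$$
\Phi_t\lesssim\frac{4^j\epsilon}{m_jw_j}+\epsilon\Big(\frac n{Km_jw_j}\Big)^{p-1}\le2w_j\epsilon.
$$

**Summation.** The error $\zeta^t$ enters exactly $h_t$ estimates, where $h_t=H$ at the start of an epoch and $h_t=2^j$ at level $j$. Apply (5) with parameter $1/(8H\epsilon)$, using (6) for each call. With probability at least $1-e^{-u}$,

$$
\sum_t\|v^t-\nabla f(x^t)\|\le\sum_th_t\|\zeta^t\|\le4\sum_th_t(a_t+\Phi_t)+8H\epsilon u.
$$

Level $j$ is used $M/2^{j+1}$ times, and $\sum_jw_j\lesssim1$. By (11) and $u\le E$, the right side is $O(M\epsilon)$. ∎

**Lemma 7.** *With probability at least $1-e^{-u}$, the run takes $O(\mathcal T)$ rounds.*

*Proof.* Let $Y=\sum_i(e^{\beta_i}-1)$. Just after a job is assigned, $Y\le(2e-1)N<5N$. A visit multiplies the client's summand by at most $e^{-1/(24b)}\le1-1/(48b)$. Since $bN\le2B$, one refresh round multiplies $Y$ by at most $1-S/(96B)$ in conditional expectation.

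A refresh period therefore exceeds $t$ rounds with conditional probability at most $5e^{-tS/(96B)}$, for each integer $t\ge0$. Apply (5) with parameter $S/(192B)$. With probability at least $1-e^{-u}$, all refresh periods together take $O(EB/S)$ rounds.

If $J\ge1$, then $H<2A/E$. By (9), $H^2\le4N$ and $Hn/K\le2B$. For every $J\ge0$, the calls to Avg in one epoch thus take at most

$$
\Big\lceil\frac BS\Big\rceil+\sum_{j<J}\frac H{2^{j+1}}\Big(1+\frac{m_j}S\Big)\lesssim H+\frac BS
$$

rounds. Finally, $M\le2A+E$ and $B\ge S$. Including Line 1, the total is

$$
O\Big(A+\frac{EB}S+\frac{N(u+\ln N)}S\Big)=O(\mathcal T).\qquad∎
$$

**Proof of Theorem 1.** For all vectors $g,v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Smoothness gives

$$
f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|v^t-\nabla f(x^t)\|+\frac{L\eta^2}2.
$$

On the event of Lemma 6, summing over $t$ yields

$$
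\frac1M\sum_t\|\nabla f(x^t)\|\le\frac R{\eta M}+\frac{L\eta}2+O(\epsilon)\le C\epsilon.
$$

On the event of Lemma 7, the round limit is not reached. Both events hold with probability at least $1-4\delta$. Replacing the inputs by $(\epsilon/C,\delta/4)$ changes $\mathcal T$ by a constant factor. ∎

## C Convergence analysis for Algorithm 2

**Proof of Theorem 2.** Consider $\operatorname{Test}(x;a,v)$. By Lemma 3 with $(a,v)$ in place of $(\epsilon,u)$, all centers have error at most $96a\sqrt{B_a}$, except with probability $e^{-v}$. On this event, the call to Avg has $\Phi\lesssim a$. Apply (6) at scale $a/v$. The test has error at most $Ca$, except with total probability $2e^{-v}$. Its cost is

$$
O\Big(\frac{N(v+\ln N)}S+\frac{v(\sigma/a)^q}{SK}\Big).\tag{12}
$$

Suppose the list has average gradient norm at most $\epsilon$. A uniform draw has gradient norm above $8\epsilon$ with probability at most $1/8$. By Hoeffding's inequality, at least three quarters of the initial pool have gradient norm at most $8\epsilon$, except with probability $e^{-P/32}\le\delta$.

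In a stage with $P'$ points, the probability that more than $P'/8$ tests fail is at most

$$
2^{P'}\big(2e^{-32P/P'}\big)^{P'/8}\le e^{-3P}.
$$

Over all $h$ stages, these probabilities sum to at most $\delta$.

Exclude these events, and suppose three quarters of the current pool have gradient norm at most $z$. At least five eighths then have test results at most $z+Ca$, so every survivor does too. At least three quarters of the survivors were tested correctly and have gradient norm at most $z+2Ca$.

By induction, the last survivor has gradient norm at most $8\epsilon+2Cha\lesssim\epsilon$. Summing (12), the selection costs

$$
O\Big(\frac{PN(h+\ln N)}S+\frac{Pnh^{q+1}}{SK}\Big).
$$

Since $P\lesssim u$ and $h\lesssim\ln(eu)$, rescaling the inputs proves the theorem. ∎

**Proof of Corollary 1.** Every iterate satisfies, deterministically,

$$
\|\nabla f(x^t)\|\le\sqrt{2LR}+L\eta M\lesssim A\epsilon.
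$$

Choose $\delta=1/(eA^2)$ in Theorem 2. Then $\mathbb E\|\nabla f(\hat x)\|^2\lesssim\epsilon^2$. For $u=1+2\ln A$,

$$
u\lesssim\sqrt A,\qquad u\ln^{q+1}(eu)\lesssim A,\qquad u\ln(eNu)\lesssim\ln^2(eN)+A/\sqrt N.
$$

The number of rounds is therefore that of the third row of Table 1. Solving for $\epsilon$ gives the claim. If the resulting $\epsilon^2$ exceeds $LR$, return $x^0$, which satisfies $\|\nabla f(x^0)\|^2\le2LR$. ∎

## D Proof of the lower bound

Fix an $(\epsilon,\delta)$-accurate algorithm, and take $x^0=0$. It makes at most $Q=TS(K+1)$ queries. Its failure probability is also at most $\delta$ under any distribution over admissible problems. Throughout, $A$ exceeds a sufficiently large constant.

**Lemma 8.** *If $A\ge1024N$, then $Q\gtrsim u\sqrt{NA}/\Lambda$.*

*Proof.* Let $W=\lfloor\sqrt{A/(16N)}\rfloor\ge8$ and $h=4N\epsilon W\le\sqrt{NLR}$. Divide $\mathbb R$ into consecutive cells of length $2h/L$. For a residue $z$ modulo $W$, let $\beta_z$ be a triangular bump of height $h$ on each cell of that residue, and zero elsewhere. This function is $L$-Lipschitz.

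In instance $(i,z)$, set $f_i'=-2\epsilon+\beta_z$ and $f_j'=-2\epsilon$ for $j\ne i$. The integral of $f'$ over one period is

$$
-\frac{4\epsilon hW}L+\frac{h^2}{NL}=0.
$$

Thus $f$ is periodic, with oscillation at most $h^2/(NL)\le R$.

Put $\pi=\frac12\min\{1,(\sigma/h)^p\}$. Client $i$ answers $-2\epsilon$ with probability $\pi$, and $-2\epsilon+\beta_z(x)/(1-\pi)$ otherwise. This answer is unbiased, and its $p$-th noise moment is at most $2\pi h^p\le\sigma^p$. The other clients answer exactly.

Consider a reference run in which every answer is $-2\epsilon$. Choose $(i,z)$ uniformly and independently of this run. Each of the following events has probability at most $1/4$, by Markov's inequality:

- Client $i$ makes more than $4Q/(NW)$ queries in cells of residue $z$.
- At least half of the output list lies in those cells.

Outside these events, the true run coincides with the reference run with conditional probability at least $\pi^{4Q/(NW)}$. Its average gradient norm then exceeds $\epsilon$. Hence

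$$
\delta\ge\tfrac12\pi^{4Q/(NW)}.
$$

The claim follows from $\ln(1/\pi)\lesssim\Lambda$ and $NW\gtrsim\sqrt{NA}$. ∎

**Lemma 9.** *If $S\le N/2$, then $T\gtrsim N(u+\ln N)/S$. If $\sigma\ge8\epsilon$, then $Q\gtrsim un$.*

*Proof.* Let $f^s(x)=Lx^2/2+2s\epsilon x$, with $s$ a uniform sign. Both objectives have initial gap at most $R$. Their derivatives differ by $4\epsilon$, so no list succeeds for both.

For the first claim, use exact gradients of

$$
f_i(x)=f^s(x)+V(Z_i-\bar Z)x,
$$

where the $Z_i$ are independent standard Gaussians with average $\bar Z$. Any $N-1$ of the variables $Z_i-\bar Z$ have a nondegenerate Gaussian law. As $V\to\infty$, the total variation distance between the laws of any $N-1$ local objectives under the two signs tends to zero.

Let $U$ count the clients that are never active. It follows that $\delta\ge\frac12\mathbb P(U\ge1)$. The events that two different clients are never active are negatively correlated. The second moment method gives $\mathbb P(U\ge1)\ge\mathbb EU/(1+\mathbb EU)$. Consequently,

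$$
3\delta\ge\mathbb EU=N(1-S/N)^T\ge N4^{-TS/N},
$$

which proves the first claim.

For the second claim, let every client answer $Lx+2s\epsilon\xi/\pi$, where $\xi$ is Bernoulli with mean $\pi=(4\epsilon/\sigma)^q\le1/2$. The noise moment is at most $2(2\epsilon)^p\pi^{1-p}\le\sigma^p$. If all draws are zero, the answers do not depend on $s$. Thus $\delta\ge\frac12(1-\pi)^Q$, and $Q\gtrsim un$. ∎

**Lemma 10.** *We have $Q\gtrsim An$. If $S\le N/2$, we also have $T\gtrsim A(1+\sqrt N/S)$.*

*Proof.* **Construction.** For $\nu\in\{1,2,N\}$, split the clients into $\nu$ groups of sizes $N_l\ge N/(2\nu)$. Write $x=(x_1,\dots,x_m)$ with blocks in $\mathbb R^{d_0}$. Independently in each block, draw a uniform orthonormal frame $w_{j,1},\dots,w_{j,\nu}$, and put $w_j=\nu^{-1/2}\sum_lw_{j,l}$.

Fix a smooth, radial, 1-Lipschitz map $\Theta$ that equals the identity on the ball of radius 2. Choose it with $\|\Theta\|\le3$ and with second derivative bounded independently of $d_0$. Fix a smooth nonincreasing function $\gamma$ that equals 1 on $[0,1/4]$ and 0 on $[1/3,\infty)$. Set $\gamma_0=1$ and $\gamma_j(x)=\gamma(\|x_j-w_j\|)$.

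A client in group $l$ has objective

$$
f_i(x)=\frac12\|x\|^2-\sum_{j=1}^m\gamma_{j-1}(x)\Big(3+\frac N{N_l\sqrt\nu}\langle w_{j,l},\Theta(x_j)\rangle\Big).
$$

Each summand involves at most two adjacent blocks, so $f_i$ is $C\sqrt\nu$-smooth. The average is

$$
f=\frac12\|x\|^2-\sum_j\ell_j,\qquad \ell_j=\gamma_{j-1}\big(3+\langle w_j,\Theta(x_j)\rangle\big)\in[0,6].
$$

Its initial gap is at most $6m$.

Suppose $\gamma_m(x)<1$, and let $j$ be the first index with $\gamma_j(x)<1$. If $\|x_j\|\le2$, the $j$-th block of $\nabla f$ equals $(1+\theta)(x_j-w_j)$ for some $\theta\ge0$. If $\|x_j\|>2$, that block has norm at least $\|x_j\|-1$. Therefore

$$
\gamma_m(x)<1\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/4.\tag{13}
$$

**Oracles.** For $\nu\ge2$, use exact gradients. For $\nu=1$, let $\chi_j(x)$ be the square of a smooth $[0,1]$-valued cutoff that equals 1 when $\|x_j-w_j\|\le2/5$ and 0 when $\|x_j-w_j\|\ge1/2$. Define

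$$
F(x;\xi)=f(x)+(1-\xi/\pi)\sum_j\ell_j(x)\prod_{r\ge j}(1-\chi_r(x)),
$$

where $\xi$ is Bernoulli with mean $\pi$.

Near any point, at most one term of this sum is nonzero. The gradients $\nabla\chi_r$ lie in orthogonal blocks and satisfy $\|\nabla\chi_r\|^2\le C\chi_r$. The squared gradient of each product is thus at most

$$
C\sum_{r\ge j}\chi_r\prod_{r'\ge j,\ r'\ne r}(1-\chi_{r'})\le C.
$$

The oracle is unbiased and has $p$-th noise moment at most $C\pi^{1-p}$. It is exact when $\pi=1$.

**Progress.** Order the queries by round, client and local step. Divide them into phases, with one rule for each construction:

- For $\nu=2$, a phase is one round.
- For $\nu=N$, a phase is $\lfloor N/(2S)\rfloor$ rounds.
- For $\nu=1$, a phase ends with each draw $\xi=1$.

Condition on the algorithm's seed, the active sets and the draws $\xi$. These are independent of the frames. Suppose there are at most $m-1$ phases.

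Call $x$ *$j$-closed* if $\|x_r-w_r\|>1/2$ for all $r\ge j$. At such a point, the answer is given by an expression involving only the frames before block $j$ and the queried group's vector $w_{j,l}$. For $\nu=1$ and $\xi=0$, that last vector cancels as well.

Define a simulated run that uses this expression throughout phase $j$. Each of its queries in phase $j$ depends only on earlier frames and at most $\nu/2$ vectors of frame $j$. The same is true, with $j=m$, of a uniformly drawn member of its output list.

Fix one such point and a block $r\ge j$, and condition on the vectors on which the point may depend. Let $\Pi$ project onto the remaining vectors of frame $r$. Rotational invariance gives

$$
\mathbb E\|\Pi x_r\|^2\le\frac{\nu\|x_r\|^2}{d_0-\nu}.
$$

If $\|x_r-w_r\|\le1/2$, then $0<\|x_r\|\le3/2$ and

$$
\|\Pi x_r\|\ge2^{-1/2}-1/2\ge\|x_r\|/8.
$$

This event has probability at most $64\nu/(d_0-\nu)$.

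Take a union bound over queries and blocks. As $d_0\to\infty$, the simulated and true runs agree with probability tending to one, and the expected fraction of the output that is not $m$-closed tends to zero. By (13), the average gradient norm exceeds $1/8$ with probability tending to one.

**Scaling.** Replace each function $\varphi(x)$ by $(8\epsilon/\alpha)\varphi(\alpha x)$, where $\alpha=L/(8C\epsilon\sqrt\nu)$. Take $m=\lfloor cA/\sqrt\nu\rfloor$ and, in the noisy case, $\pi=\min\{1,C'/n\}$. For suitable constants, the gap is at most $R$ and both assumptions hold. The threshold $1/8$ becomes $\epsilon$.

For $\nu=1$, suppose $\pi Q\le(m-1)/4$. Then there are at most $m-1$ phases with probability at least $3/4$, which contradicts accuracy. Hence $Q\gtrsim An$.

For $\nu=2$, accuracy requires $T>m-1\gtrsim A$. For $\nu=N$ and $m\ge2$, it requires

$$
T>(m-1)\lfloor N/(2S)\rfloor\gtrsim A\sqrt N/S.
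$$

If $m<2$, then $A\sqrt N\lesssim N$, and Lemma 9 gives the same conclusion. ∎

**Proof of Theorem 3.** Lemmas 8–10 give each term of (2), with two exceptions. If $A<1024N$, the last term is $O(Nu/S)$. If $\sigma<8\epsilon$, the term $un/(SK)$ is $O(Nu/S)$. The first part of Lemma 9 covers both cases. Since $\mathcal T$ is a sum of a bounded number of terms, $T\gtrsim\mathcal T$. ∎
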